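# EXACT MINIMAX RISK OVER HIGH-DIMENSIONAL SPHERES AND CUBES: AN ARCSINE LAW ATTAINED BY DEEP RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the minimax excess risk, including its leading constant, for regression over the unit ball of the Sobolev space $W_\infty^r(\mathcal S^{d-1})$ when the sample size is polynomial in the dimension. If $n\asymp d^\gamma$ with $r+k-1<\gamma<r+k$ for an integer $k\ge1$, the risk is
$$(c_r+o(1))\,(kd)^{-r},\qquad c_r=\frac{2}{\pi\Gamma(r)}\int_0^\infty s^{r-1}\arcsin(e^{-s})\,ds .$$
For example, $c_1=\log2$. Least squares over deep ReLU networks attains this constant, whereas no linear estimator does once $k$ is large. The same constant gives the exact mean-square approximation error of networks with a given number of active parameters. The result extends to smoothness growing with $d$, where the constant tends to $2/\pi$. On the cube the same law holds with a different spectral gap. The main tool is an extension of Borell's noise stability inequality to every degree $k$.

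## 1 INTRODUCTION

Neural networks are routinely fitted to high-dimensional data with sample sizes far below exponential in the dimension $d$. Classical non-parametric rates say little about this situation. When $n$ is polynomial in $d$, the quantity $n^{-2r/(2r+d)}$ tends to one, so everything depends on the prefactor.

Suh, Zhou & Huo (2023) studied this prefactor for the class $W_\infty^r(\mathcal S^{d-1})$, defined by a uniform bound on $(I-\Delta)^{r/2}f$. Their risk bound for deep ReLU networks is $n^{-4r/(4r+3d)}$ times a factor that is $d^{\Theta(d)}$ for fixed $r$ and can be polynomial when $r$ is proportional to $d$. They contrasted the sphere with the cube, noted that their rate is not minimax, and asked for matching lower bounds on network size.

We find the true risk for their class. At polynomial sample sizes it is a staircase, and we compute the height of each step up to a factor $1+o(1)$. To state the answer, write
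$$\frac2\pi\arcsin t=\sum_{l\text{ odd}}a_lt^l,\qquad\text{so that}\qquad c_r=\sum_{l\text{ odd}}a_l\,l^{-r}. \tag{1}$$
The $a_l$ are positive and sum to one, and $c_r$ decreases from $1$ to $a_1=2/\pi$.

| | Theorem 4.2 | Theorem 4.2 | Theorem 4.3 |
|---|---|---|---|
| Input space | $\mathcal S^{d-1}$ | $\mathcal S^{d-1}$ | $[0,1]^d$ |
| Smoothness | fixed | $r\to\infty$ | fixed |
| Sample size | $d^{r+k-1}\ll n\ll d^{r+k}$ | $d^{k-1}\ll n\mu_k^2\ll d^k$ | $d^{k-1}+\log d\ll n\ll d^k$ |
| Minimax risk | $c_r(kd)^{-r}$ | $\frac2\pi\mu_k^2$ | $\sum_la_l(1+\pi^2kl)^{-r}$ |

Table 1: Asymptotic equivalents as $d\to\infty$ with $k\ge1$ fixed. Here $\mu_k^2=(1+k(k+d-2))^{-r}$, and $a\ll b$ means $a/b\to0$.

### 1.1 PAPER ROAD MAP AND CONTRIBUTIONS

Theorem 3.1 gives matching upper and lower bounds, with the same constant, for $L_2$ approximation by deep ReLU networks. The optimal networks compute a bounded number of target-dependent polynomial features and then multiply them.

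This rests on Theorem 3.2, which extends Borell's inequality. After a polynomial in boundedly many features of degree below $k$ is removed, a bounded function is no more noise stable than the sign of a random polynomial of degree $k$. Corollary 3.4 gives the corresponding extension of the Majority Is Stablest theorem.

Theorem 4.2 is the main statistical result. Theorem 4.3 treats the cube under the same definition of smoothness, and shows that the two domains differ only through their spectral gaps. Theorem 4.4 shows that linear estimators, including kernel ridge regression, miss the constant. For $r=1$ and large $k$, they cannot do better than about $\pi^2/12\approx0.822$, against $\log2\approx0.693$.

All proofs are in the Appendices.

### 1.2 RELATED WORKS

***Estimation via deep ReLU networks.*** Schmidt-Hieber (2020) obtained nearly minimax rates for fixed $d$, using constructions related to those of Yarotsky (2017). Ghorbani et al. (2020) pointed out that the dependence on $d$ makes such bounds uninformative at moderate sample sizes. The dimension-explicit results of Suh et al. (2023) are upper bounds only.

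***Exact minimax constants.*** Pinsker (1980) found the constant for $L_2$ loss over ellipsoids, where linear estimators are asymptotically optimal. Korostelev (1993) and Donoho (1994) treated Hölder balls under uniform loss. An $L_\infty$ smoothness constraint with $L_2$ loss falls under neither theory.

***Polynomial sample sizes on the sphere.*** Ghorbani et al. (2021) showed that kernel methods learn one polynomial degree at a time. The closest statistical work is Lu et al. (2024), who found the Pinsker constant in this regime for ellipsoids attached to inner-product kernels. See also Lu et al. (2026) for minimax rates, and Chen & Wang (2017) for approximation numbers of $W_2^r(\mathcal S^{d-1})$.

***Noise stability and Gaussian polynomials.*** We use the inequality of Borell (1985) and the invariance principle of Mossel, O'Donnell & Oleszkiewicz (2010). The decomposition of a polynomial into boundedly many nearly Gaussian ones is due to De & Servedio (2014), following Kane (2012) and building on Nualart & Peccati (2005). De, Mossel & Neeman (2017) used it to reduce the dimension of noise stability problems. Steps 1 and 2 of Appendix A give a short proof of the form of this decomposition that we need.

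***Comparisons.*** The high-dimensional results above concern Hilbert-space balls, whose risk is determined by eigenvalues. For $W_\infty^r$, one must also know how much spectral weight a bounded function can place where the data cannot detect it. Our new step is to split the nearly Gaussian polynomials by degree. Those of degree below $k$ can be learned, and Borell's inequality applies to the others at correlation $\rho^k$.

## 2 PRELIMINARY DEFINITIONS

Throughout, $k\ge1$ is fixed and $d\to\infty$. Constants $C$ never depend on $d$, $n$ or the target function.

### 2.1 DEFINITION OF DEEP RELU NETWORK

Let $\mathcal F(L,\mathcal N)$ be the set of ReLU networks with at most $L$ hidden layers and at most $\mathcal N$ nonzero weights and biases. The parameters are unrestricted real numbers unless stated otherwise. We write $\operatorname{clip}$ for truncation to $[-1,1]$.

We also need an intermediate class, on the sphere or on $\mathbb R^d$ with the standard Gaussian measure:
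$$\mathcal Q(k,m)=\Big\{\sum_{a=1}^m\prod_{b=1}^m u_{ab}\;:\;u_{ab}\text{ a polynomial of degree}<k,\ \|u_{ab}\|_2\le m\Big\}.$$
These classes increase with $m$. For fixed $m$ they have $O(d^{k-1})$ parameters.

### 2.2 DEFINITION OF SOBOLEV SPACES

Let $\mathcal X$ be $\mathcal S^{d-1}$ or $[0,1]^d$, with the uniform probability measure. Let $\Delta$ be the Laplace–Beltrami operator or the Neumann Laplacian, respectively. Define
$$T=(I-\Delta)^{-r/2},\qquad \mathcal B^r(\mathcal X)=\{Tg:\|g\|_\infty\le1\}.$$
On the sphere this is the unit ball used by Suh et al. (2023). On the cube they used a Hölder norm, whereas we keep one definition for both domains. Since $T$ is an average of heat operators $e^{t\Delta}$, every $f\in\mathcal B^r$ satisfies $|f|\le1$.

On the sphere, $\mathrm{Proj}_j$ is the projection onto the harmonics of degree $j$. This space has dimension $N_j$, which increases in $j$ and is of order $d^j$ for fixed $j$. On it, $-\Delta$ and $T$ act by
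$$\lambda_j=j(j+d-2),\qquad\mu_j=(1+\lambda_j)^{-r/2}.$$
On Gaussian space, $\Pi_j$ is the projection onto the Hermite polynomials of degree $j$.

## 3 APPROXIMATION ERROR

The approximation error relevant to excess risk is
$$\mathcal A(L,\mathcal N)=\sup_{f\in\mathcal B^r(\mathcal S^{d-1})}\ \inf_{h\in\mathcal F(L,\mathcal N)}\|f-h\|_2^2 .$$

**Theorem 3.1** *Let $r=r_d$ be bounded away from zero, and put $\ell=r\log d$.*

*(I) If $L\gg\ell$ and $\mathcal N\gg d^{k-1}\ell$, then $\mathcal A(L,\mathcal N)\le(c_r+o(1))\mu_k^2$.*

*(II) If $\mathcal NL\,\ell\log d\ll d^k$, then $\mathcal A(L,\mathcal N)\ge(c_r-o(1))\mu_k^2$.*

For example, take $r$ fixed, $L=\lceil\log^2d\rceil$ and $\mathcal N\asymp d^\kappa$ with $k-1<\kappa<k$. Then $\mathcal A\sim c_r(kd)^{-r}$.

The lower bound uses targets $Tg$, with $g$ close to the sign of a random harmonic of degree $k$. The upper bound must show that no bounded $g$ is harder. Keeping the harmonics of degree below $k$ does not achieve this, because for large $k$ a square wave in one direction leaves a larger remainder. That wave is nevertheless cheap to represent. The next theorem shows that every such excess can be removed cheaply.

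### 3.1 COMPARISON WITH BORELL (1985)

For a measure $\omega$ on $(0,1)$ with $\int\rho^k\,d\omega<\infty$, put
$$\theta_j=\Big(\int\rho^j\,d\omega(\rho)\Big)^{1/2},\qquad A_k(\omega)=\int\frac2\pi\arcsin(\rho^k)\,d\omega(\rho).$$
Note that $\theta_j$ decreases to zero.

**Theorem 3.2** *For every $k$, $\omega$ and $\eta>0$ there is an $m$ with the following property. For every $d$ and every measurable $g:\mathbb R^d\to[-1,1]$, some $h\in\mathcal Q(k,m)$ satisfies*
$$\Big\|\sum_{j\ge k}\theta_j\Pi_jg-h\Big\|_2\le\sqrt{A_k(\omega)}+\eta .$$

When $k=1$, $h$ is a constant. For a point mass $\omega$, the statement is then Borell's bound $\sum_{j\ge1}\rho^j\|\Pi_jg\|_2^2\le\frac2\pi\arcsin\rho$. For general $k$, the important point is that $m$ does not depend on $d$.

### 3.2 CONSEQUENCES FOR SPHERES AND PRODUCT SPACES

**Corollary 3.3** *Given $k$ and $r_0,\eta>0$, there is an $m$ such that the following holds for all large $d$ and all $r\ge r_0$. For every $f\in\mathcal B^r(\mathcal S^{d-1})$, some $h\in\mathcal Q(k,m)$ satisfies*
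$$\|f-\mathrm{Proj}_{<k}f-\mu_kh\|_2\le(\sqrt{c_r}+\eta)\,\mu_k .$$

On a product probability space, let $g=\sum_Sg_S$ be the Hoeffding decomposition, and put $\Theta g=\sum_S\theta_{|S|}g_S$. Give $[b]^d=\{1,\dots,b\}^d$ the uniform measure.

**Corollary 3.4** *Let $\omega$ be a probability measure on $(0,1)$, and let $\eta>0$. There is a list of at most $\exp(C(d^{k-1}+\log d))$ functions on $[b]^d$ such that, for every $g:[b]^d\to[-1,1]$, one of them is within $\sqrt{A_k(\omega)}+\eta$ of $\Theta g$ in $L_2$. The constant $C$ depends only on $b,k,\omega,\eta$.*

No assumption on influences is needed, since influential coordinates are recorded in the list.

## 4 STATISTICAL RISK BOUND

We observe
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $x_i$ are uniform on $\mathcal X$, the $\varepsilon_i$ are standard Gaussian, and all are independent. The excess risk of $\widehat f$ is $\|\widehat f-f\|_2^2$. Define
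$$\mathcal R_n(\mathcal X)=\inf_{\widehat f}\ \sup_{f\in\mathcal B^r(\mathcal X)}\mathbb E\|\widehat f-f\|_2^2,$$
where the infimum is over all estimators.

### 4.1 UPPER-BOUND ON EXCESS RISK

To preserve the constant, we use a standard oracle inequality in a form whose leading factor is close to one.

**Proposition 4.1** *Let $\mathcal G$ be a class of $[-1,1]$-valued functions with a $1/n$-net of size $M$ in the uniform norm. Let $\widehat f$ be a least squares estimator over $\mathcal G$. If $|f|\le1$ and $0<t<1/2$, then*
$$(1-2t)^2\,\mathbb E\|\widehat f-f\|_2^2\le\inf_{h\in\mathcal G}\|h-f\|_2^2+\frac{\log M}{tn}+\frac{10}n .$$

### 4.2 EXACT ASYMPTOTICS OF EXCESS RISK

**Theorem 4.2** *Let $r=r_d$ be bounded away from zero, and suppose that $d^{k-1}\ll n\mu_k^2\ll d^k$. Then*
$$\mathcal R_n(\mathcal S^{d-1})=(c_r+o(1))\,\mu_k^2 .$$
*Suppose also that $n\mu_k^2\gg d^{k-1}\log^6n$, and put $L=\lceil\log^2n\rceil$. Then this risk is attained by least squares over the clipped networks of $\mathcal F(L,d^{k-1}L)$ with parameters bounded by $2^L$.*

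For fixed $r$ and $n\asymp d^\gamma$ with $r+k-1<\gamma<r+k$, all of these conditions hold and $\mu_k^2\sim(kd)^{-r}$. The first assertion also covers $r\asymp d$.

**Theorem 4.3** *Let $r$ be fixed and $d^{k-1}+\log d\ll n\ll d^k$. Then*
$$\mathcal R_n([0,1]^d)\longrightarrow\sum_{l\text{ odd}}a_l\,(1+\pi^2kl)^{-r}.$$

For fixed $r$, both risks are thus equivalent to $\sum_la_l(1+\lambda kl)^{-r}$, where $\lambda$ is the spectral gap: $d-1$ for the sphere and $\pi^2$ for the cube. In both cases $k$ is determined by the size of $n\lambda^{-r}$. In this regime, the advantage of the unit sphere is therefore a matter of scale.

Call an estimator *linear* if $\widehat f=\sum_iy_i\varphi_i$, where the functions $\varphi_i$ may depend on $x_1,\dots,x_n$. Let $\mathcal R_n^{\rm lin}$ be the minimax risk of such estimators on the sphere.

**Theorem 4.4** *Fix $r>0$, and put $b_r=\frac8{\pi^2}\sum_{l\text{ odd}}l^{-2-2r}$. Then $b_r>c_r$. Moreover, for every $\eta>0$ and every sufficiently large fixed $k$, if $n\mu_k^2\ll d^k$ then*
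$$\liminf_{d\to\infty}\ \mathcal R_n^{\rm lin}/\mu_k^2\ge b_r-\eta .$$

**Remark 4.5** *The number $m$ is obtained by compactness, so the proofs give no rate for the $o(1)$ terms. We make no claim about the computational cost of least squares. At the critical sizes $n\asymp d^{r+k}$, monotonicity in $n$ places the risk between the two adjacent steps, but we do not determine it.*

## 5 AN OPEN QUESTION

Our results keep $k$ fixed. We conjecture that for fixed $r$ the constant $c_r$ persists at all subexponential sample sizes, in the sense that
$$\mathcal R_n(\mathcal S^{d-1})\sim c_r\Big(\frac{\log(d/\log n)}{d\log n}\Big)^{r}\qquad\text{when }\log d\ll\log n\ll d .$$
A proof along the present lines would need a substitute for Theorem 3.2 that is uniform in the degree.

## REFERENCES

P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

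C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.

J. Chen, H. Wang. Approximation numbers of Sobolev and Gevrey type embeddings on the sphere and on the ball. arXiv:1701.03545, 2017.

A. De, E. Mossel, J. Neeman. Noise stability is computable and approximately low-dimensional. *CCC*, 2017.

A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

D. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 1994.

B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Discussion of Schmidt-Hieber (2020). *Ann. Statist.*, 2020.

B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. and Comput.*, 1992.

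D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. *FOCS*, 2012.

A. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 1993.

W. Lu, J. Ding, H. Zhang, Q. Lin. On the Pinsker bound of inner product kernel regression in large dimensions. Preprint, 2024.

W. Lu, Q. Lin, Y. Xia, D. Huang. Learning curves and prediction persistence to under-regularization of spectral algorithms in large dimensions. arXiv:2604.23212, 2026.

E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.

I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, 2005.

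M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.

N. Suh, T.-Y. Zhou, X. Huo. Approximation and non-parametric estimation of functions over high-dimensional spheres via deep ReLU networks. *ICLR*, 2023.

A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## A PROOF OF THEOREM 3.2

The published results used in the proofs are collected in Appendix E.

Suppose the theorem fails for some $k,\omega,\eta$. Then for each $m$ there is a function $g^{(m)}:\mathbb R^{d_m}\to[-1,1]$ for which no element of $\mathcal Q(k,m)$ works. Fix a nonprincipal ultrafilter on the indices $m$. All limits in this Appendix are taken along it.

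Consider sequences $u=(u^{(m)})$ of polynomials on $\mathbb R^{d_m}$ with bounded degrees and bounded $L_2$ norms. Let $\mathbf A$ be the space of these sequences, modulo those with $\lim\|u^{(m)}\|_2=0$.

By Lemma E.1, $\mathbf A$ is an algebra, and multiplication is continuous on elements of bounded degree. It has the expectation $\mathbf Eu=\lim\mathbb Eu^{(m)}$ and the inner product $\mathbf E[uv]$. The projections $\Pi_j$ and the Ornstein–Uhlenbeck operator $\mathcal L=\Delta-z\cdot\nabla$ act termwise. The space $\mathbf C_j=\Pi_j\mathbf A$ is the eigenspace of $\mathcal L$ with eigenvalue $-j$. It is an ultraproduct of Hilbert spaces, and is therefore complete.

For $j\ge1$, call $Y\in\mathbf C_j$ *primitive* if
$$\mathbf E[Yuv]=0\qquad\text{for all }u\in\mathbf C_i,\ v\in\mathbf C_{j-i},\ 0<i<j .$$
The primitive elements form a closed subspace $\mathbf P_j$ of $\mathbf C_j$.

**Step 1: Primitive elements are Gaussian.** Let $Y=(Y_1,\dots,Y_s)$ be orthonormal, with $Y_a\in\mathbf P_{j_a}$. In the notation of Lemma E.2, write $Y_a^{(m)}=I_{j_a}(y_a^{(m)})$.

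For $0<i<j_a$, regard $y_a^{(m)}$ as a matrix with $i$ row indices and $j_a-i$ column indices. Its top singular vectors can be taken to be symmetric tensors. Apply the definition of primitivity to these vectors. By (6), the operator norm of the matrix has limit zero.

The Euclidean norm of the contraction $y_a\otimes_iy_b$ is at most this operator norm times $|y_b|$. The same holds with $a$ and $b$ exchanged. Hence every contraction with $i\ge1$ has limit zero, unless $i=j_a=j_b$. Formula (7) now gives, in $\mathbf A$,
$$\langle\nabla Y_a,\nabla Y_b\rangle=j_a\delta_{ab}.$$
By the chain rule, every polynomial $\Psi$ on $\mathbb R^s$ satisfies
$$\mathcal L\,\Psi(Y)=\sum_aj_a\big(\partial_a^2\Psi(Y)-Y_a\,\partial_a\Psi(Y)\big).$$
Let $H_\alpha$, $\alpha\in\mathbb N_0^s$, be the orthonormal Hermite polynomials. It follows that
$$H_\alpha(Y)\in\mathbf C_{w(\alpha)},\qquad w(\alpha)=\sum_a\alpha_aj_a. \tag{2}$$
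In particular, $\mathbf EH_\alpha(Y)=0$ for $\alpha\ne0$. So $Y$ has the moments of a standard Gaussian vector $Z$ in $\mathbb R^s$, and the $H_\alpha(Y)$ are orthonormal.

The laws of $Y^{(m)}$ are tight, and the Gaussian law is determined by its moments. These laws therefore converge to that of $Z$. By uniform integrability,
$$\lim\mathbb E|\Psi(Y^{(m)})|=\mathbb E|\Psi(Z)|. \tag{3}$$

**Step 2: Primitive elements generate.** Let $\mathbf A_0$ be the algebra of polynomials in finitely many primitive elements. A finite family of primitives can be orthonormalized degree by degree, so (2) shows that $\Pi_j\mathbf A_0\subset\mathbf A_0$.

We claim that $\mathbf A_0\cap\mathbf C_j$ is dense in $\mathbf C_j$. This is clear for $j\le1$. For larger $j$, the orthogonal complement of $\mathbf P_j$ in $\mathbf C_j$ is the closed span of the elements $\Pi_j(uv)$ with $u\in\mathbf C_i$, $v\in\mathbf C_{j-i}$ and $0<i<j$. By induction and continuity of multiplication, each such element is a limit of elements of $\mathbf A_0\cap\mathbf C_j$. This proves the claim.

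**Step 3: A bounded function of finitely many variables.** Choose $J\ge k$ with $\theta_{J+1}\le\eta/3$, and put $g_j=(\Pi_jg^{(m)})\in\mathbf C_j$. By Step 2, there is a family $Y$ as in Step 1 such that
$$\sum_{j=k}^J\theta_j\operatorname{dist}(g_j,\mathbb R[Y])\le\eta/3 .$$
Define $\Lambda(\Psi)=\lim\mathbb E[g^{(m)}\Psi(Y^{(m)})]$. Since $|g^{(m)}|\le1$, (3) gives $|\Lambda(\Psi)|\le\mathbb E|\Psi(Z)|$. By Hahn–Banach, there is a function $G:\mathbb R^s\to[-1,1]$ with $\Lambda(\Psi)=\mathbb E[G(Z)\Psi(Z)]$.

By (2), the Hermite coefficients of $G$ are $\widehat G(\alpha)=\mathbf E[g_{w(\alpha)}H_\alpha(Y)]$. The orthogonal projection of $g_j$ onto $\mathbb R[Y]$ is thus $\sum_{w(\alpha)=j}\widehat G(\alpha)H_\alpha(Y)$. Therefore
$$\lim\Big\|\sum_{j\ge k}\theta_j\Pi_jg^{(m)}-\sum_{k\le w(\alpha)\le J}\theta_{w(\alpha)}\widehat G(\alpha)H_\alpha(Y^{(m)})\Big\|_2\le\frac{2\eta}3. \tag{4}$$

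**Step 4: Splitting the variables at degree $k$.** Put $q(\alpha)=\sum_{a:\,j_a\ge k}\alpha_a$. Let $h^{(m)}$ be the part of the second sum in (4) with $q(\alpha)=0$. It is a fixed polynomial in those $Y_a^{(m)}$ of degree below $k$. Hence $h^{(m)}\in\mathcal Q(k,m_0)$ for some $m_0$ independent of $m$.

Since $w(\alpha)\ge k\,q(\alpha)$, the limiting squared norm of the remaining part is at most
$$\int\sum_{q(\alpha)\ge1}\rho^{kq(\alpha)}\,\widehat G(\alpha)^2\,d\omega(\rho).$$
Split $Z=(U,V)$, where $V$ consists of the coordinates with $j_a\ge k$. Let $V'$ be a $\rho^k$-correlated copy of $V$, with $(V,V')$ independent of $U$. The inner sum equals
$$\mathbb E\,\operatorname{Cov}\big(G(U,V),\,G(U,V')\mid U\big).$$
By Lemma E.3 this is at most $\frac2\pi\arcsin(\rho^k)$. Together with (4), we obtain
$$\lim\Big\|\sum_{j\ge k}\theta_j\Pi_jg^{(m)}-h^{(m)}\Big\|_2\le\sqrt{A_k(\omega)}+\frac{2\eta}3 .$$
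For some $m\ge m_0$ the norm is therefore below $\sqrt{A_k(\omega)}+\eta$. This contradicts the choice of $g^{(m)}$. $\square$

## B PROOFS OF COROLLARIES 3.3 AND 3.4

### B.1 PROOF OF COROLLARY 3.3

**Step 1: Reduction to fixed $r$.** We have $\mu_j/\mu_k-(k/j)^{r/2}\to0$ uniformly in $j\ge k$ and $r\ge r_0$. Indeed, for each fixed $j$ the convergence is uniform in $r$. For $j\ge J$, both terms are bounded by their values at $(J,r_0)$, which are small when $J$ is large.

The map $r\mapsto\big(((k/j)^{r/2})_{j\ge k},\sqrt{c_r}\big)\in\ell_\infty\times\mathbb R$ extends continuously to the compact interval $[r_0,\infty]$. Up to an arbitrarily small error, we thus need only finitely many values of $r$.

It remains to approximate, for fixed $r$ and $|g|\le1$, the function
$$\phi=\sum_{j\ge k}\theta_j\mathrm{Proj}_jg,\qquad\theta_j=(k/j)^{r/2}.$$
These $\theta_j$ correspond to the image $\omega$ of $k^rs^{r-1}ds/\Gamma(r)$ under $\rho=e^{-s}$. For this measure, $A_k(\omega)=c_r$.

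**Step 2: Passing to Gaussian space.** For a function $u$ on the sphere, put $u^*(z)=u(z/|z|)$. We claim that for fixed $j$, uniformly over $\|g\|_2\le1$,
$$\|\Pi_jg^*-(\mathrm{Proj}_jg)^*\|_2\to0. \tag{5}$$
Harmonics of degree above $j$ contribute nothing to $\Pi_jg^*$, since they are orthogonal on every sphere to polynomials of degree at most $j$.

If $u$ is a harmonic of degree $i\le j$, then $(|z|/\sqrt d)^iu^*$ is a homogeneous harmonic polynomial, so it lies in the range of $\Pi_i$. Its distance from $u^*$ is $\|u\|_2\,\|(|z|/\sqrt d)^i-1\|_2=o(1)\|u\|_2$. This proves (5).

As $\theta_j\to0$, it follows that $\|\phi^*-\sum_{j\ge k}\theta_j\Pi_jg^*\|_2\to0$. For large $d$, Theorem 3.2 then gives $h=\sum_a\prod_bu_{ab}\in\mathcal Q(k,m)$ with $\|\phi^*-h\|_2\le\sqrt{c_r}+2\eta$.

**Step 3: Returning to the sphere.** Average over the radius $R=|z|$. For some value of $R$, with norms taken on the sphere,
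$$\|\phi-h(R\,\cdot)\|_2^2+\frac{\eta}{m^4}\sum_{a,b}\|u_{ab}(R\,\cdot)\|_2^2\le(\sqrt{c_r}+2\eta)^2+\eta .$$
Hence $h(R\,\cdot)$ belongs to the spherical class $\mathcal Q(k,m')$, with $m'$ depending only on $m$ and $\eta$. Since $\eta$ is arbitrary, the corollary follows. $\square$

### B.2 PROOF OF COROLLARY 3.4

Write $U_\beta g=\sum_S\beta^{|S|}g_S$ and $\operatorname{Inf}_i(g)=\sum_{S\ni i}\|g_S\|_2^2$. Choose $\beta<1$ with $\sup_j\theta_j(1-\beta^{2j})\le\eta$. Then choose $\tau\le\eta^2$ as in Lemma E.4. Call $g$ *regular* if all influences of $U_\beta g$ are at most $\tau$.

**Step 1: Regular functions.** On Gaussian space of dimension $(b-1)d$, Theorem 3.2 and Lemma E.1 give a list of $\exp(Cd^{k-1})$ functions. This list approximates $\sum_{j\ge0}\theta_j\Pi_jG$ within $\sqrt{A_k(\omega)}+\eta$ for every $|G|\le1$. Here the terms with $j<k$ are covered by a net of a ball of dimension $O(d^{k-1})$.

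If $g$ is regular, Lemma E.4 shows that $\iota U_\beta^2g$ is within $\eta$ of such a $G$. Also $\|\Theta g-\Theta U_\beta^2g\|_2\le\eta$. Apply the contraction $\iota^*$ to the Gaussian list. The resulting list approximates $\Theta g$ within $\sqrt{A_k(\omega)}+3\eta$ for all regular $g$.

**Step 2: Restricting a few coordinates.** We use the usual energy increment argument. For $I\subset[d]$, let $g_{x_I}$ be $g$ with the coordinates in $I$ fixed. The quantity
$$\mathbb E_{x_I}\|U_\beta g_{x_I}\|_2^2=\sum_S\beta^{2|S\setminus I|}\|g_S\|_2^2$$
lies in $[0,1]$ and increases with $I$.

Suppose that more than a fraction $\tau$ of the restrictions are not regular. For each of these, add one violating coordinate to $I$. This adds at most $b^{|I|}$ coordinates, and raises the quantity by at least $(\beta^{-2}-1)\tau^2$. Starting from $I=\emptyset$, the process therefore stops with $|I|\le C$.

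**Step 3: Combining the restrictions.** Let $\Theta_I$ be $\Theta$ acting only on the coordinates outside $I$. Approximate $\Theta_Ig$ by Step 1 on each regular restriction, and by zero on the others. The total error is at most $\sqrt{A_k(\omega)}+4\eta$.

We have $\Theta=K_I\Theta_I$, where $K_I$ has multipliers $\theta_{|S|}/\theta_{|S\setminus I|}\le1$. Applying $K_I$ gives an approximation of $\Theta g$ with no larger error. There are at most $(d+1)^C$ choices of $I$, and $\exp(Cd^{k-1})$ choices for each of boundedly many restrictions. Replacing $\eta$ by $\eta/4$ completes the proof. $\square$

## C THE LEAST FAVORABLE PRIOR

On the sphere, let $e_1,\dots,e_N$ be an orthonormal basis of the harmonics of degree $k$. On the cube, let them be the functions $\prod_{i\in S}\sqrt2\cos(\pi x_i)$ with $|S|=k$. In both cases $N\asymp d^k$. For a standard Gaussian vector $\xi\in\mathbb R^N$, put
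$$F=N^{-1/2}\sum_i\xi_ie_i,\qquad g=\operatorname{sign}F .$$
Let $\lambda=d$ on the sphere and $\lambda=\pi^2$ on the cube. We write $I(\xi;W)$ for mutual information.

**Lemma C.1** *(a) For each $s>0$, $\mathbb E\langle g,e^{s\Delta/\lambda}g\rangle\to\frac2\pi\arcsin(e^{-ks})$.*

*(b) If $I(\xi;W)=o(d^k)$, then $\mathbb E\|\mathbb E[g\mid W]\|_2^2\to0$.*

*Proof.* (a) Let $x$ be uniform, and let $x'$ be obtained from $x$ by running the diffusion generated by $\Delta$ for time $t=s/\lambda$. Put $K(x,x')=N^{-1}\sum_ie_i(x)e_i(x')$. By Sheppard's formula,
$$\mathbb E\langle g,e^{t\Delta}g\rangle=\mathbb E\,\frac2\pi\arcsin\frac{K(x,x')}{\sqrt{K(x,x)K(x',x')}} .$$

On the sphere, $K(x,x)=1$, and $K(x,x')$ is the normalized Gegenbauer polynomial of degree $k$ in $u=\langle x,x'\rangle$. As $d\to\infty$, this polynomial converges to $u^k$ uniformly on $[-1,1]$. Moreover,
$$\mathbb Eu=e^{-(d-1)t},\qquad\mathbb Eu^2=d^{-1}+(1-d^{-1})e^{-2dt}.$$
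Thus $u\to e^{-s}$ in probability.

On the cube, $K(x,x')$ is the U-statistic of order $k$ with product kernel in the bounded i.i.d. variables $2\cos(\pi x_i)\cos(\pi x_i')$. These have mean $e^{-s}$. So $K(x,x')\to e^{-ks}$ in probability, and likewise $K(x,x)\to1$ and $K(x',x')\to1$. Bounded convergence proves (a) in both cases.

(b) We use a change of measure as in Xu & Raginsky (2017). Let $\psi(t)=\operatorname{clip}(Bt)$. For $\|h\|_2=1$, the map $\xi\mapsto\langle\psi(F),h\rangle$ has mean zero and is $B/\sqrt N$-Lipschitz.

Let $P$ be the law of $\xi$. By Gaussian concentration and the Donsker–Varadhan inequality, the mean of this map under any law $Q$ is at most $B\sqrt{2\,\mathrm{KL}(Q\|P)/N}$. Take $Q$ to be the conditional law given $W$, maximize over $h$, square and average. This gives
$$\mathbb E\|\mathbb E[\psi(F)\mid W]\|_2^2\le2B^2I(\xi;W)/N\to0 .$$
Finally, $\mathbb E\|g-\psi(F)\|_2^2\le\mathbb P(|F(x)|\le1/B)\le1/B+o(1)$. Let $B\to\infty$. $\square$

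**Lemma C.2** *On the sphere, for any $r=r_d>0$, there is a random $f=f_\xi\in\mathcal B^r$ with $\|f\|_2\le\mu_k$ and the following property. If $I(\xi;W)=o(d^k)$, then every $\widehat f$ that is a function of $W$ satisfies*
$$\mathbb E\|\widehat f-f\|_2^2\ge(c_r-o(1))\mu_k^2 .$$

*Proof.* The numbers $p_j=\mathbb E\|\mathrm{Proj}_jg\|_2^2$ sum to one, and $\lambda_j/d\to j$. Apply the continuity theorem for Laplace transforms to Lemma C.1(a). It shows that $(p_j)$ converges in $\ell_1$ to the distribution with mass $a_l$ at $j=kl$. Hence
$$\sum_{j<k}p_j\to0,\qquad\sum_{j\ge k}\mu_j^2p_j=(c_r+o(1))\mu_k^2 .$$

We next remove the low degrees exactly. By Lemma E.1, polynomials $u$ of degree below $k$ satisfy $|\langle g,u\rangle|\le C\|\mathrm{Proj}_{<k}g\|_2\|u\|_1$. Hahn–Banach gives a function $v$ with
$$\mathrm{Proj}_{<k}v=\mathrm{Proj}_{<k}g,\qquad\|v\|_\infty\le C\|\mathrm{Proj}_{<k}g\|_2 .$$
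After doubling $C$, the Bartle–Graves theorem lets us choose $v$ continuously in $\mathrm{Proj}_{<k}g$, and hence measurably in $\xi$.

Set $g'=(g-v)/(1+\|v\|_\infty)$ and $f=Tg'$. Then $|g'|\le1$, $\mathrm{Proj}_{<k}g'=0$ and $\mathbb E\|g-g'\|_2^2\to0$. Since $T$ has norm $\mu_k$ on degrees $j\ge k$, we get $\|f\|_2\le\mu_k$ and $\mathbb E\|f\|_2^2=(c_r+o(1))\mu_k^2$.

By Lemma C.1(b), $\mathbb E\|\mathbb E[f\mid W]\|_2^2=o(\mu_k^2)$. The claim follows from
$$\mathbb E\|\widehat f-f\|_2^2\ge\mathbb E\|f\|_2^2-\mathbb E\|\mathbb E[f\mid W]\|_2^2 .\qquad\square$$

## D PROOFS OF THEOREM 3.1 AND THE STATEMENTS IN SECTION 4

### D.1 PROOF OF THEOREM 3.1

(I) Fix $\eta$, and take $\mathrm{Proj}_{<k}f+\mu_kh$ from Corollary 3.3. It is built from $m^2+1$ polynomials of degree below $k$, each of $L_2$ norm at most $m$.

Extend each polynomial harmonically to the unit ball, where it is bounded by $m(\sum_{j<k}N_j)^{1/2}\le d^C$. Each monomial involves fewer than $k$ variables. Restricting to those variables and using equivalence of norms shows that its coefficient is also at most $d^C$.

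There are $O(d^{k-1})$ monomials. So the whole function is computed by linear combinations and $O(d^{k-1})$ multiplications, arranged in a bounded number of stages. All intermediate values are bounded by $d^C$.

Replace each multiplication by the network of Lemma E.5(a), with accuracy $\mu_kd^{-C'}$ for a large constant $C'$. Carry values between layers using $t=t_+-(-t)_+$. The resulting uniform error is $o(\mu_k)$. The network has depth $O(\ell)$ and $O(d^{k-1}\ell)$ active parameters, all bounded by $d^C$. As $\eta$ is arbitrary, (I) follows.

(II) Clipping does not increase the error. After idle units are discarded, there are at most $(\mathcal N+d)^{C\mathcal N}$ sparsity patterns. By Lemma E.5(b), the clipped class has a $\mu_k/d$-net in $L_2$ of log-cardinality
$$O(\mathcal NL\,\ell\log d)=o(d^k).$$
Take $f$ from Lemma C.2, and let $W$ be the net point nearest to it. Then $I(\xi;W)=o(d^k)$ and $\|f-W\|_2\le\sqrt{\mathcal A}+\mu_k/d$. Lemma C.2 gives (II). $\square$

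### D.2 PROOF OF PROPOSITION 4.1

For $h\in\mathcal G$, put $\delta=h-f$ and
$$Z_h=\frac1n\sum_i\big(\delta(x_i)^2-2\varepsilon_i\delta(x_i)\big).$$
Least squares minimizes $Z_h$, so $\mathbb EZ_{\widehat f}\le\inf_h\|h-f\|_2^2$. Using $|\delta|\le2$ and $e^{-a}\le1-a+a^2/2$ for $a\ge0$, we get
$$\mathbb Ee^{-tnZ_h}=\big(\mathbb Ee^{-t(1-2t)\delta(x)^2}\big)^n\le\exp\big(-tn(1-2t)^2\|\delta\|_2^2\big).$$
By Jensen's inequality, with the maximum taken over the net,
$$\mathbb E\max_h\big[(1-2t)^2\|h-f\|_2^2-Z_h\big]\le\frac{\log M}{tn}.$$
Replacing $\widehat f$ by its nearest net point changes the squared error by at most $4/n$. It changes $Z$ by at most $6/n$ in expectation. $\square$

### D.3 PROOF OF THEOREM 4.2

**Lower bound.** Use the prior of Lemma C.2, and let $W$ be the data. Comparing with the law of the data under $f=0$ gives
$$I(\xi;W)\le\frac n2\,\mathbb E\|f\|_2^2\le\frac{n\mu_k^2}2=o(d^k).$$
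So Lemma C.2 applies.

**Upper bound.** Split the sample in two. On the first half, estimate each coefficient of degree below $k$ by its empirical average. Since $\mathbb E[y^2\mid x]\le2$, the resulting polynomial $\widehat u$ satisfies
$$\mathbb E\|\widehat u-\mathrm{Proj}_{<k}f\|_2^2\le Cd^{k-1}/n=o(\mu_k^2).$$
Take $m$ from Corollary 3.3, and an $\eta$-net of $\mathcal Q(k,m)$ from Lemma E.1. On the second half, apply least squares to the functions $\operatorname{clip}(\widehat u+\mu_kh)$, with $h$ in the net.

Here $\log M\le Cd^{k-1}=o(n\mu_k^2)$. Proposition 4.1, applied conditionally on the first half, bounds the risk by
$$(1-2t)^{-2}\big((\sqrt{c_r}+2\eta)^2+o(1)\big)\mu_k^2 .$$
Let $\eta,t\to0$.

**Networks.** Since $n\mu_k^2\to\infty$, we have $\ell=O(\log n)$. So for each $\eta$, the networks of D.1(I) belong to the stated class once $d$ is large.

For a fixed sparsity pattern, the output is $(\mathcal N2^L)^{CL}$-Lipschitz in the parameters, where $\mathcal N=d^{k-1}L$. Discretizing the parameters gives a uniform $1/n$-net with
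$$\log M\le C\mathcal NL^2\le Cd^{k-1}\log^6n=o(n\mu_k^2).$$
Proposition 4.1 completes the proof. $\square$

### D.4 PROOF OF THEOREM 4.3

Let $\omega$ be the law of $e^{-\pi^2t}$, where $t$ has density $t^{r-1}e^{-t}/\Gamma(r)$. Then $\theta_j^2=(1+\pi^2j)^{-r}$, and $A_k(\omega)$ is the claimed limit.

**Lower bound.** Take $f=Tg$ with $g$ as in Appendix C. The operator $T^2$ is the average of $e^{t\Delta}$ under the density above. So Lemma C.1(a) gives $\mathbb E\|f\|_2^2\to A_k(\omega)$. The data satisfy $I(\xi;W)\le n/2=o(d^k)$, and Lemma C.1(b) shows that the posterior mean of $f$ tends to zero in mean square.

**Upper bound.** Let $E_b$ average over the subcubes of side $1/b$. The Poincaré inequality on each subcube gives $\|\varphi-E_b\varphi\|_2\le\|\nabla\varphi\|_2/(\pi b)$. Splitting the spectrum of $-\Delta$ at the level $b$, we obtain
$$\|T(I-E_b)\|_{2\to2}=\|(I-E_b)T\|_{2\to2}\le\frac1{\pi\sqrt b}+(1+b)^{-r/2}.$$
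Fix $b$, independently of $d$, so that this is at most $\eta$. It then suffices to cover the functions $Tg$ with $g:[b]^d\to[-1,1]$.

A product of cosines that involves $j$ coordinates has eigenvalue at least $\pi^2j$. Hence $T=K\Theta$ for a contraction $K$. Apply $K$ to the list of Corollary 3.4, and clip. This gives a net of $\mathcal B^r([0,1]^d)$ of radius $\sqrt{A_k(\omega)}+2\eta$ and log-cardinality $O(d^{k-1}+\log d)=o(n)$. Apply Proposition 4.1 and let $\eta,t\to0$. $\square$

### D.5 PROOF OF THEOREM 4.4

**Step 1: A general bound.** Fix $|g|\le1$, and put $p_j=\|\mathrm{Proj}_jg\|_2^2$. Let $f$ be a uniformly random rotation of $Tg$, multiplied by a random sign. Its coefficient $\vartheta$ on a unit harmonic $e$ of degree $j$ has variance $v_j=\mu_j^2p_j/N_j$. Moreover, $\vartheta$ is uncorrelated with $f(x)-\vartheta e(x)$ for every $x$.

Given the design, an estimate $\sum_i\alpha_iy_i$ of $\vartheta$ therefore has mean squared error at least
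$$v_j\Big(1-\sum_i\alpha_ie(x_i)\Big)^2+\sum_i\alpha_i^2\ \ge\ \frac{v_j}{1+v_j\sum_ie(x_i)^2}.$$
By Jensen's inequality, the average over designs is at least $v_j/(1+nv_j)$. For $j\ge k$ we have $nv_j\le n\mu_k^2/N_k\to0$. Summing over a basis gives
$$\mathcal R_n^{\rm lin}\ge(1-o(1))\sum_{j\ge k}\mu_j^2p_j .$$

**Step 2: A square wave.** Take $g(x)=\operatorname{sign}\cos(\zeta\sqrt d\,x_1)$, where $\zeta^2=(1+\delta)k$ and $\delta>0$. By (5), as $d\to\infty$, $p_j$ converges to the Hermite weight $p_j^\zeta$ of $z\mapsto\operatorname{sign}\cos(\zeta z)$.

This function has the Fourier series $\frac4\pi\sum_{l\text{ odd}}\pm\, l^{-1}\cos(l\zeta z)$. The series converges in Gaussian $L_2$ uniformly in $\zeta\ge1$, because $\zeta Z$ modulo $2\pi$ has uniformly bounded density. If $Z,Z'$ have correlation $e^{-s/\zeta^2}$, then as $\zeta\to\infty$,
$$\mathbb E\cos(l\zeta Z)\cos(l'\zeta Z')\to\tfrac12e^{-sl^2}\,\mathbf 1_{l=l'}.$$
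Consequently,
$$\sum_jp_j^\zeta e^{-sj/\zeta^2}\to B(s):=\frac8{\pi^2}\sum_{l\text{ odd}}l^{-2}e^{-sl^2}.$$
So the law of $j/\zeta^2$ under $p^\zeta$ converges to the law with mass $8/(\pi l)^2$ at $l^2$, for odd $l$. It follows that $\sum_{j\ge k}(k/j)^rp_j^\zeta\to(1+\delta)^{-r}b_r$ as $k\to\infty$. Step 1 and Fatou's lemma give the asserted bound, once $\delta$ is small.

**Step 3: Comparing the constants.** Since $b_r=\Gamma(r)^{-1}\int_0^\infty s^{r-1}B(s)\,ds$, it suffices to prove $B(s)>\frac2\pi\arcsin t$ for $t=e^{-s}$.

If $t\le1/\sqrt2$, convexity gives
$$\tfrac2\pi\arcsin t\le t/\sqrt2<8t/\pi^2\le B(s).$$
If $t>1/\sqrt2$, the Fourier series of the triangle wave gives
$$B(s)=1-\tfrac2\pi\,\mathbb E\operatorname{dist}(\sqrt{2s}\,Z,2\pi\mathbb Z)\ge1-\tfrac2\pi\sqrt{4s/\pi}.$$
In this range $\arccos t\ge\sqrt{2(1-t)}\ge\sqrt{2ts}>\sqrt{4s/\pi}$, which proves the inequality. $\square$

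## E USEFUL LEMMAS

**Lemma E.1** *On Gaussian space and on the sphere, polynomials of degree at most $j$ satisfy $\|u\|_q\le C(j,q)\|u\|_2$ for $q<\infty$, and $\|u\|_2\le C(j)\|u\|_1$. The class $\mathcal Q(k,m)$ has an $\eta$-net in $L_2$ of size at most $\exp(C(k,m,\eta)\,d^{k-1})$.*

*Proof.* The first inequality in Gaussian space is hypercontractivity (Nourdin & Peccati, 2012). For a spherical harmonic of degree $i$ and $q\ge2$, apply it to the homogeneous extension and use $\||z|^i\|_q\ge\||z|^i\|_2$. Then sum over degrees. The second inequality follows from $\|u\|_2\le\|u\|_1^{1/3}\|u\|_4^{2/3}$.

By Hölder's inequality, the map $(u_{ab})\mapsto\sum_a\prod_bu_{ab}$ is Lipschitz in $L_2$ on the parameter set, with constant $C(k,m)$. The parameter set is a product of $m^2$ balls of dimension $O(d^{k-1})$, so the volume bound gives the net. $\square$

**Lemma E.2** *[Product formula; Nourdin & Peccati (2012)] For a symmetric tensor $y$ of order $j$, let $I_j(y)$ be its multiple Wiener–Itô integral. These integrals form the range of $\Pi_j$, and $\|I_j(y)\|_2^2=j!\,|y|^2$. For symmetric tensors of the indicated orders,*
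$$\mathbb E[I_j(y)I_i(u)I_{j-i}(v)]=j!\,\langle y,u\otimes v\rangle, \tag{6}$$
$$\langle\nabla I_j(y),\nabla I_{j'}(y')\rangle=\sum_{i=1}^{\min(j,j')}i\cdot i!\binom ji\binom{j'}iI_{j+j'-2i}(y\,\widetilde\otimes_i\,y'). \tag{7}$$
*Here $\otimes_i$ contracts $i$ pairs of indices, and the tilde denotes symmetrization.*

**Lemma E.3** *[Borell (1985)] Let $V,V'$ be $t$-correlated standard Gaussian vectors with $0\le t<1$, and let $|G|\le1$. Then $\operatorname{Cov}(G(V),G(V'))\le\frac2\pi\arcsin t$.*

Borell's theorem bounds the covariance by that of the function $\operatorname{sign}(V_1-a)$ with the same mean as $G$. That covariance equals $\frac2\pi\int_0^te^{-a^2/(1+u)}(1-u^2)^{-1/2}du$, which is largest at $a=0$.

For the next lemma, fix an orthonormal basis $1,\chi_1,\dots,\chi_{b-1}$ on $[b]$. Expand a function on $[b]^d$ in the product basis, and replace the $\chi_a(x_i)$ by independent standard Gaussians. This defines an $L_2$ isometry $\iota$, which maps Hoeffding level $j$ into the range of $\Pi_j$.

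**Lemma E.4** *[Invariance principle; Mossel et al. (2010)] For every $b$, $\beta\in(0,1)$ and $\eta>0$, there is $\tau>0$ with the following property, in every dimension. If $\varphi:[b]^d\to[-1,1]$ has all influences at most $\tau$, then $\iota U_\beta\varphi$ is within $\eta$ in $L_2$ of a $[-1,1]$-valued function.*

**Lemma E.5** *(a) [Yarotsky (2017)] For $B\ge2$ and $0<\epsilon<1$, multiplication on $[-B,B]^2$ is approximated uniformly within $\epsilon$ by a ReLU network of size and depth $O(\log(B/\epsilon))$, with parameters $O(B^2)$.*

*(b) [Bartlett et al. (2019); Haussler (1992)] A ReLU architecture with $\mathcal N$ parameters and $L$ hidden layers has pseudo-dimension $O(\mathcal NL\log(2\mathcal N))$, and clipping does not increase it. A $[-1,1]$-valued class of pseudo-dimension $V\ge1$ has, for $0<\epsilon<1$, an $\epsilon$-net of size at most $(C/\epsilon)^{CV}$ in $L_2$ of any probability measure.*
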